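# The Exact Minimax Strong Misclassification Risk in Multiclass Tensor Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min and Mai introduced the strong misclassification rate for sparse tensor discriminant analysis with $K$ classes. They stated that its excess over the Bayes rule can be made $O(s\log p/n)$, where $p$ is the number of tensor entries and $s$ is the sparsity. We show that no classifier achieves this over their parameter space when $K\ge3$, and we find the minimax value with its exact constant. Suppose that the tensor order is fixed, $s\to\infty$, $p/s\to\infty$ and $(s+\log K)\{K+\log(p/s)\}=o(n)$. The minimax excess, in probability, is then asymptotic to

$$
\left[\frac{(K-1)(K-2)(1-c/K)}{4\pi}\cdot\frac sn\cdot\max\Big\{u,\ \Big(\tfrac{\sqrt5-1}2\Big)^5(K-2)\Big\}\right]^{1/2}.
$$

Here $c/K$ is the smallest class probability allowed, and $u>0$ solves $u-(K-2)\log\{1+u/(K-2)\}=2\log(p/s)$. The lower bound holds with known identity covariance. The upper bound holds with unknown covariance, for a randomized classifier that knows $s$ and uses an exhaustive search. For fixed $K$, we also determine the order of the strong and ordinary excess risks as a function of the smallest distance between classes.

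*Keywords:* Discriminant analysis; exact minimax constant; many classes; tensor

## 1. Introduction

Tensor discriminant analysis (TDA) classifies arrays under a Gaussian model with separable covariance. Pan, Mai and Zhang (2019) proposed a sparse estimator for this model, known as HD-TDA. Min and Mai studied its optimality. For two classes they gave upper and lower bounds of order $s\log p/n$ on the excess risk, the order found for vectors by Cai and Zhang (2019).

For more classes, Min and Mai defined the *strong misclassification rate*, the expected number of classes scored above the true one. Their Theorem 3.3(ii) bounds its excess by a multiple of $s\log p/n$, without a matching lower bound. Their parameter space separates each class from class 1, but lets the other classes be arbitrarily close to one another. We show that these close classes determine the minimax risk, and that the stated bound fails for every $K\ge3$.

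Several earlier results are related. Mammen and Tsybakov (1999) showed how fast classification rates depend on a margin condition. The closest work we know is Abramovich, Grinshtein and Levy (2021), who obtained the order $[s\{K+\log(p/s)\}/n]^{1/2}$ for the ordinary excess risk in sparse multinomial logistic regression. That result holds up to constants, and its worst case ranges over feature distributions, so it gives no lower bound for Gaussian classes. For many Gaussian classes, Luo and Qi (2017) studied convergence to the Bayes error. Abramovich and Pensky (2019) and Moryoussef and Kipnis (2026) studied when accurate classification is possible.

We determine the minimax excess strong risk to first order, for fixed or growing $K$. The answer is the larger of two costs. One comes from features too weak to be located. The other comes from estimating the class means on features whose locations are known. The least favourable model switches from the first type to the second at an explicit value of $K/\log(p/s)$.

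Section 2 describes the model and our classifier. Section 3 states the bounds, and Section 4 discusses their scope. All proofs are in the supplementary material that follows.

## 2. Background

### 2.1. Notation

We identify a $p_1\times\cdots\times p_M$ tensor with a vector of length $p=\prod_mp_m$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The standard normal density in any dimension is $\varphi$, and $\varphi_0=(2\pi)^{-1/2}$. An event holds *whp* if its probability tends to one.

For $K\ge3$, put

$$
d=K-2,\quad L=\log(p/s),\quad h=K+L,\quad r=\sqrt{sh/n},\quad g=\Big(\tfrac{\sqrt5-1}2\Big)^5 .
$$

Let $u>0$ solve

$$
u-d\log(1+u/d)=2L. \tag{2.1}
$$

Then $u\ge2L$ and $u\asymp L+\sqrt{dL}$, so $\max\{u,gd\}\asymp h$. The constant $g$ arises from

$$
\max_{\tau\ge0}\Big(\tau-\frac{\tau^2}{\sqrt{1+\tau^2}}\Big)=\sqrt g. \tag{2.2}
$$

Indeed, the derivative vanishes exactly when $\tau^4+\tau^2=1$, that is, at $\tau^2=(\sqrt5-1)/2$.

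### 2.2. The Model and the Strong Misclassification Rate

We observe $n$ independent copies of $(Y,X)$, where

$$
\mathrm P(Y=k)=\pi_k,\qquad X\mid Y=k\sim N(\mu_k,\Sigma),\qquad \Sigma=\Sigma_M\otimes\cdots\otimes\Sigma_1 .
$$

Let $f_k$ be the density of class $k$, and let $\Delta_{kl}=\|\Sigma^{-1/2}(\mu_k-\mu_l)\|$. Let $\mathcal D$ be the union of the supports of the coefficients $\Sigma^{-1}(\mu_k-\mu_1)$.

A classifier ranks the $K$ classes at each test point, possibly at random. Scores define a ranking once ties are broken. The strong misclassification rate is the expected number of classes ranked above the true one, given the training sample. It is minimized by ranking according to $\pi_kf_k(x)$. The excess over this minimum is

$$
\overline{\mathcal E}(\widehat C)=\sum_{k<l}\int|\pi_kf_k-\pi_lf_l|(x)\,\omega_{kl}(x)\,dx, \tag{2.3}
$$

where $\omega_{kl}(x)$ is the probability that $\widehat C$ reverses the Bayes order of $k$ and $l$ at $x$.

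Let $\mathcal E(\widehat C)$ be the ordinary excess misclassification risk of the top-ranked class. If that class is not the Bayes choice, the two form a reversed pair in (2.3). Hence

$$
\mathcal E(\widehat C)\le\overline{\mathcal E}(\widehat C). \tag{2.4}
$$

### 2.3. A Classifier Based on Selection and Shrinkage

Fix $\varepsilon\in(0,1)$. Let $n_k$, $\widehat\pi_k$ and $\widehat\mu_k$ be the class counts, proportions and means. Let $W$ be the pooled $p\times p$ sample covariance, with divisor $N=n-K$. Choose $H\in\mathbb R^{K\times(K-1)}$ with orthonormal columns orthogonal to $(\sqrt{n_1},\dots,\sqrt{n_K})^\top$. For a set $T$ of features, define

$$
\widehat F=[\sqrt{n_1}\widehat\mu_1,\dots,\sqrt{n_K}\widehat\mu_K]H,\qquad Q(T)=\widehat F_T^\top W_{TT}^{-1}\widehat F_T .
$$

The classifier $\widehat C_\varepsilon$ has three steps. It may be defined arbitrarily if some class is unobserved.

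**Selection.** Let $S_0$ maximize $\operatorname{tr}Q(T)$ over $|T|\le s$, and set $\widehat V=I+Q(S_0)/N$. Choose

$$
\widehat S\in\arg\max_{|T|\le s}\big[\operatorname{tr}\{Q(T)\widehat V^{-1}\}-\lambda|T|\big],\qquad\lambda=d+u+\varepsilon h. \tag{2.5}
$$

**Shrinkage.** For each pair $k\ne l$, let $\widehat v=(\widehat\mu_k-\widehat\mu_l)_{\widehat S}$ and $b^2=|\widehat S|(n_k^{-1}+n_l^{-1})$. With a shrinkage factor of the type introduced by James and Stein (1961), set

$$
\widehat D_{kl}(x)=\log\frac{\widehat\pi_k}{\widehat\pi_l}+\Big(1-\frac{b^2}{\widehat v^\top W_{\widehat S\widehat S}^{-1}\widehat v}\Big)_+\widehat v^\top W_{\widehat S\widehat S}^{-1}\Big(x-\frac{\widehat\mu_k+\widehat\mu_l}2\Big)_{\widehat S}.
$$

The second term is zero if $\widehat S$ is empty.

**Ranking.** Let $\eta=\varepsilon r$ and $\psi(t)=\max\{-1,\min(1,t/\eta)\}$. Put $w_{kl}(x)=\{1+\psi(\widehat D_{kl}(x))\}/2$, so that $w_{kl}+w_{lk}=1$. Draw a ranking in which, for each $k$, the expected number of classes above $k$ is $\sum_{l\ne k}w_{lk}(x)$.

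Such a random ranking exists by a classical property of tournament scores (Landau, 1953). The required vector lies in the sum of segments $\sum_{k<l}[e_k,e_l]$. Any linear functional is maximized on this sum by ordering the classes according to its coefficients. The sum is therefore the convex hull of the permutations of $(0,\dots,K-1)$.

The strong rate depends only on expected ranks. We may thus evaluate (2.3) as if $k$ were placed above $l$ with probability $w_{kl}(x)$, separately for each pair.

## 3. Main Results

### 3.1. Classes That May Be Close

#### 3.1.1. Parameter Space

Fix $M\ge1$, $c\in(0,1]$, $C_\lambda\ge1$ and $C_\Delta>0$. Following Min and Mai, let $\mathcal G_K$ consist of the models satisfying

$$
\pi_k\ge c/K,\quad C_\lambda^{-1}I\preceq\Sigma_m\preceq C_\lambda I,\quad|\mathcal D|\le s,\quad C_\Delta\le\Delta_{1k}\le3C_\Delta\ \ (k\ge2).
$$

The quantities $K$, $s$ and $p_m$ may depend on $n$. We assume

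$$
K\ge3,\qquad s\to\infty,\qquad p/s\to\infty,\qquad(s+\log K)(K+L)=o(n). \tag{3.1}
$$

In particular, $r\to0$. Define

$$
\rho_n=\left[\frac{(K-1)(K-2)(1-c/K)}{4\pi}\cdot\frac{s\max\{u,gd\}}n\right]^{1/2}\asymp Kr .
$$

#### 3.1.2. Upper Bound

**Theorem 3.1.** *Assume (3.1). There is a constant $C_1$, depending only on $(M,c,C_\lambda,C_\Delta)$, such that for every fixed $\varepsilon\in(0,1)$,*

$$
\inf_{\mathcal G_K}\mathrm P\big\{\overline{\mathcal E}(\widehat C_\varepsilon)\le(1+C_1\varepsilon)\rho_n\big\}\to1 .
$$

**Remark 1.** Penalties such as (2.5) are standard in model selection (Birgé and Massart, 2001). To obtain the exact constant we must select and refit on the same data, with correlated features. The main step is Lemma A.2. It shows that $\widehat S$ lies whp in a family of only $\exp\{o(sh)\}$ sets, so selection has no first-order effect on the noise in the refit.

#### 3.1.3. Lower Bound

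**Theorem 3.2.** *Assume (3.1). For every fixed $\varepsilon\in(0,1)$,*

$$
\inf_{\widehat C}\sup_{\mathcal G_K}\mathrm P\big\{\overline{\mathcal E}(\widehat C)\ge(1-\varepsilon)\rho_n\big\}\to1 .
$$

*The infimum includes randomized classifiers. The conclusion holds even if $\Sigma=I$ and the class probabilities are known.*

**Remark 2.** The two theorems identify $\rho_n$ as the minimax value. If $K=o(L)$, then $u\sim2L$ and

$$
\rho_n\sim\sqrt{\frac{(K-1)(K-2)(1-c/K)}{2\pi}\cdot\frac{s\log(p/s)}n}.
$$

The maximum in $\rho_n$ changes branch at

$$
K-2=\frac{2L}{g-\log(1+g)}\approx521.3\,L .
$$

Beyond this point $\rho_n\sim\{gK^3s/(4\pi n)\}^{1/2}$. The lower bound on this branch uses a known support, so there the search for features costs nothing to first order.

**Remark 3.** Fix $K\ge3$, and let $s\to\infty$, $s\le\sqrt p$ and $s\log p/n\to0$. Then $\rho_n\asymp(s\log p/n)^{1/2}$. Theorem 3.3(ii) of Min and Mai therefore fails as stated, and replacing HD-TDA by another classifier cannot restore it. This argument does not concern their binary results or their estimation bound.

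**Remark 4.** The upper bound uses only the eigenvalue bounds on $\Sigma$, while the lower bound uses $\Sigma=I$. Thus neither separability nor full knowledge of the covariance improves the constant.

### 3.2. Classes with Pairwise Separation

Let $\mathcal G_K(\gamma)$ be the subset of $\mathcal G_K$ on which $\Delta_{kl}\ge\gamma$ for all $k\ne l$.

**Theorem 3.3.** *Assume (3.1) with $K$ fixed. Let $\gamma\in(0,C_\Delta]$, possibly depending on $n$, and put $a_n=\min\{\sqrt{sL/n},\,sL/(n\gamma)\}$. There are constants $C_2,C_3>0$, depending only on $(K,M,c,C_\lambda,C_\Delta)$, such that*

$$
\inf_{\mathcal G_K(\gamma)}\mathrm P\{\overline{\mathcal E}(\widehat C_{1/2})\le C_2a_n\}\to1,\qquad
\inf_{\widehat C}\sup_{\mathcal G_K(\gamma)}\mathrm P\{\mathcal E(\widehat C)\ge C_3a_n\}\to1 .
$$

By (2.4), $a_n$ is the minimax order of both the strong and the ordinary excess risk. In this setting the fast rate $s\log(p/s)/n$ is attainable if and only if $\gamma$ stays bounded away from zero.

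## 4. Discussion

Separation from a reference class does not suffice to carry the binary rate over to three or more classes. In the least favourable models, class 1 has the smallest probability allowed. The other classes have equal probabilities, and most pairs of them are nearly the same small distance apart.

Our results are asymptotic statements in probability. The classifier is designed to establish what is statistically possible. We do not address whether its constant can be reached in polynomial time or without knowing $s$. For the ordinary misclassification rate, we have determined only the order, and only for fixed $K$.

## Supplementary Material

Throughout, (3.1) holds. Constants in $\lesssim$ depend only on $(M,c,C_\lambda,C_\Delta)$, and also on $K$ in Section D. For the upper bounds we argue along an arbitrary sequence of models, which gives uniformity. We use two standard facts (see Davidson and Szarek, 2001).

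* **(F1)** Let $q_1,\dots,q_m$ be 1-Lipschitz functions of a standard Gaussian vector. Then $\max_i|q_i-\mathrm Eq_i|\le\{2\log(2m)+2x\}^{1/2}$ with probability at least $1-e^{-x}$.
* **(F2)** For $j\le N$, all singular values of a $j\times N$ standard Gaussian matrix lie within $\sqrt j+x$ of $\sqrt N$, with probability at least $1-2e^{-x^2/2}$.

Put $\kappa=C_\lambda^M$, so that $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Fix $S\supseteq\mathcal D$ with $|S|=s$. Let $x_j=\Sigma^{1/2}e_j$. Let $P_T$ be the orthogonal projection onto the span of $\{x_j:j\in T\}$, and let $P_T^\perp=I-P_T$.

### A. Selection in a Gaussian Model

**Lemma A.1.** *Let $E$ be a $p\times(K-1)$ standard Gaussian matrix.*

*(i) Whp, $\max_{|T|\le2s}\|P_TE\|_F^2\lesssim sh$. The same holds for a matrix with $K$ columns.*

*(ii) Let $\mathcal A$ be a nonrandom family of sets with $\log|\mathcal A|=O(s)$, and fix $\delta>0$. Whp, for all $A\in\mathcal A$ and all $T$ disjoint from $A$ with $|T|\le s$,*

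$$
\|(P_{A\cup T}-P_A)E\|_F^2\le(d+u)|T|+\delta sh .
$$

*Proof.* Part (i) follows from (F1), since $\mathrm E\|P_TE\|_F\le\sqrt{2sK}$ and there are $e^{O(sL)}$ sets.

For (ii), let $t=u/d$ and $z=t/\{2(1+t)\}$. If $|T|=j$, the squared norm is $\chi^2_{j(d+1)}$. By (2.1), the Chernoff bound with parameter $z$ is

$$
\mathrm P\{\chi^2_{j(d+1)}>j(d+u)+\delta sh\}\le e^{-jL}(1+t)^{j/2}e^{-z\delta sh}.
$$

There are at most $(ep/j)^j\le e^{jL+s}$ sets of size $j$. Also $t\lesssim L$ and $zh\ge\min(h,th)/4\ge L/4$. The union bound is therefore at most $\exp\{O(s\log L)-\delta sL/4\}\to0$. ∎

**Lemma A.2.** *Let $\Theta'$ be a $p\times(K-1)$ matrix independent of $E$, with $P_S\Theta'=\Theta'$. Put $R_T=P_T^\perp\Theta'$ and*

$$
J(T)=\|P_T^\perp(\Theta'+E)\|_F^2-\|E\|_F^2+\lambda|T| .
$$

*Suppose that $|\widehat S|\le s$ and $J(\widehat S)\le\min_{|T|\le s}J(T)+o_P(sh)$. Then:*

*(i) There is a family $\mathcal T$, whose only randomness comes from $\Theta'$, with $\log|\mathcal T|\le o(sh)$ and $\widehat S\in\mathcal T$ whp.*

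*(ii) $\|R_{\widehat S}\|_F^2\le(u+\varepsilon h)(s-|\widehat S|)+o_P(sh)$.*

*Proof.* **Step 1: a crude bound.** We have

$$
J(T)=\|R_T\|_F^2+2\langle R_T,E\rangle-\|P_TE\|_F^2+\lambda|T|, \tag{A.1}
$$

and $R_T=P_{S\cup T}R_T$. Comparing $\widehat S$ with $S$ and applying Lemma A.1(i) gives $\|R_{\widehat S}\|_F^2\lesssim sh$ whp.

Let $A_0=\widehat S\cap S$, and write $\Theta'=\Sigma^{1/2}B'$. For a constant $C_4$, whp,

$$
\|R_{A_0}\|_F^2\le\kappa\|B'_{S\setminus\widehat S}\|_F^2\le\kappa^2\|R_{\widehat S}\|_F^2\le C_4sh .
$$

**Step 2: a small family of sets that capture the selected signal.** Fix $\delta\in(0,1)$ and define

$$
\mathcal N(A)=\{j:\|x_j^\top R_A\|^2>\delta h\}.
$$

Since $\sum_j\|x_j^\top R_A\|^2\le\kappa\|R_A\|_F^2$, we have $|\mathcal N(A)|\le\kappa C_4s/\delta$ whenever $\|R_A\|_F^2\le C_4sh$.

Consider the following process. Start from any $A\subseteq S$ with $\|R_A\|_F^2\le C_4sh$. Then, at most $\lceil1/\delta\rceil$ times, add to the current set $A$ a subset of $\mathcal N(A)$. Let $\mathcal A$ be the family of all possible outcomes. Adding features cannot increase $\|R_A\|_F$, so $\log|\mathcal A|\lesssim s/\delta^2$.

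The sequence $A_{i+1}=A_i\cup\{\widehat S\cap\mathcal N(A_i)\}$ is one run of this process. Its decrements

$$
\|R_{A_i}\|_F^2-\|R_{A_{i+1}}\|_F^2=\|P_{A_{i+1}}R_{A_i}\|_F^2
$$

sum to at most $C_4sh$. Hence some $i<\lceil1/\delta\rceil$ has decrement at most $C_4\delta sh$. Put $A=A_i\in\mathcal A$ and $T=\widehat S\setminus A$. Splitting the sum according to whether $j\in A_{i+1}$ gives

$$
\sum_{j\in T}\|x_j^\top R_A\|^2\le\kappa C_4\delta sh+\delta sh .
$$

The projection $\Pi=P_{\widehat S}-P_A$ has range spanned by $\{P_A^\perp x_j:j\in T\}$. The Gram matrix of these vectors is a Schur complement in a principal submatrix of $\Sigma$, so its eigenvalues are at least $\kappa^{-1}$. Consequently

$$
\|\Pi\Theta'\|_F^2\le\kappa\sum_{j\in T}\|x_j^\top R_A\|^2\lesssim\delta sh .
$$

**Step 3: few other features are selected.** Compare $J(\widehat S)$ with $J(A)$, and apply Lemma A.1(ii) conditionally on $\Theta'$. Whp,

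$$
\lambda|T|\le\|\Pi(\Theta'+E)\|_F^2+\delta sh\le(d+u)|T|+O(\sqrt\delta\,sh).
$$

Thus $|T|\lesssim\sqrt\delta\,s/\varepsilon$. The logarithm of the number of possible sets $A\cup T$ is therefore $O(s/\delta^2+\sqrt\delta\,sL/\varepsilon)$. Since $h\to\infty$, letting $\delta\to0$ slowly enough proves (i).

**Step 4: the sharp bound.** By (F1), uniformly over $T\in\mathcal T\cup\{S\}$ with $|T|\le s$,

$$
\|P_TE\|_F^2=(K-1)|T|+o_P(sh),\qquad|\langle R_T,E\rangle|\le\|R_T\|_F\,o_P(\sqrt{sh}).
$$

Insert these in (A.1) and compare $\widehat S$ with $S$. Since $\lambda-(K-1)\le u+\varepsilon h$, this proves (ii). ∎

### B. Proof of Theorem 3.1

Because $K\log K=o(n)$, binomial tail bounds give $\max_k|\widehat\pi_k/\pi_k-1|=o_P(1)$. Also $\mathrm E\sum_k(\widehat\pi_k-\pi_k)^2/\pi_k\le K/n$. Since $s\to\infty$, it follows that

$$
\sum_k\widehat\pi_k\log^2(\widehat\pi_k/\pi_k)=o_P(r^2). \tag{B.1}
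$$

From now on we condition on labels satisfying deterministic versions of these bounds.

**Step 1: reduction to Lemma A.2.** Let $F=\mathrm E\widehat F$, $B=\Sigma^{-1}F$ and $\Theta=\Sigma^{-1/2}F$. The columns of $F$ are contrasts of the class means. Hence the nonzero rows of $B$ lie in $S$, $P_S\Theta=\Theta$, and $\|\Theta\|_F^2\le9C_\Delta^2n$. We can write

$$
\Sigma^{-1/2}\widehat F=\Theta+\xi,\qquad W_0:=\Sigma^{-1/2}W\Sigma^{-1/2}=GG^\top/N,
$$

where $\xi$ and $G$ are independent standard Gaussian matrices. By (F2) and a union bound, whp,

$$
\max_{|T|\le2s}\|P_T(W_0-I)P_T\|\lesssim r. \tag{B.2}
$$

Define

$$
\Xi=\Sigma^{-1/2}(\widehat F-WB)=\xi+(I-W_0)\Theta,\qquad V=I+\Theta^\top W_0\Theta/N .
$$

Then $\operatorname{tr}(V-I)\lesssim1$ whp. We condition on the relevant features, as in Rao's (1948) test for additional information. Given $P_SG$, the matrix

$$
P_S^\perp\Xi=P_S^\perp\xi-(P_S^\perp G)(P_SG)^\top\Theta/N
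$$

has independent $N(0,V)$ rows in an orthonormal basis of the range of $P_S^\perp$. It is also independent of $P_S\xi$. Therefore

$$
E=P_S\xi+P_S^\perp\Xi V^{-1/2}
$$

is standard Gaussian and independent of $\Theta'=\Theta V^{-1/2}$. Moreover,

$$
\Xi V^{-1/2}-E=P_S\xi(V^{-1/2}-I)+P_S(I-W_0)\Theta V^{-1/2}.
$$

The expected squared Frobenius norms of the two terms are at most $s\,\mathrm E\operatorname{tr}(V-I)$ and $(s+1)\|\Theta\|_F^2/N$. Hence

$$
\|\Xi V^{-1/2}-E\|_F^2=O_P(s)=o_P(sh). \tag{B.3}
$$

By Lemma A.1(i), we also have $\max_{|T|\le2s}\|P_T\Xi\|_F^2\lesssim sh$ whp.

Let $\widetilde B$ equal $W_{S_0S_0}^{-1}\widehat F_{S_0}$ on $S_0$ and zero elsewhere. It minimizes $\operatorname{tr}(B_*^\top WB_*-2B_*^\top\widehat F)$ over matrices $B_*$ with at most $s$ nonzero rows. Comparing it with $B$ and using (B.2) gives $\|\Sigma^{1/2}(\widetilde B-B)\|_F^2\lesssim sh$ whp. Since $\widehat V=I+\widetilde B^\top W\widetilde B/N$ and $V=I+B^\top WB/N$, we obtain $\|\widehat V-V\|=O_P(r)$.

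For $B_*$ supported on $T$, put $U=\Sigma^{1/2}(B_*-B)V^{-1/2}$. Up to an additive constant, (2.5) is the joint minimization over $(T,B_*)$ of

$$
\operatorname{tr}\big\{(U^\top W_0U-2U^\top\Xi V^{-1/2})V^{1/2}\widehat V^{-1}V^{1/2}\big\}+\lambda|T| .
$$

We have $U=P_{S\cup T}U$. By the preceding bounds, this objective equals

$$
\|U\|_F^2-2\langle U,E\rangle+\lambda|T| \tag{B.4}
$$

up to a uniform error $o_P(1)(\|U\|_F^2+sh)$. Comparison with $(S,B)$ shows that minimizers of both objectives have $\|U\|_F^2\lesssim sh$ whp. For fixed $T$, the minimum of (B.4) is $J(T)$.

Thus Lemma A.2 applies to $\widehat S$. Its family $\mathcal T$ is a function of $G$, so it is independent of $\xi$. Write $P=P_{\widehat S}$ and $R=P_{\widehat S}^\perp\Theta'$.

**Step 2: approximation of the pairwise scores.** Let

$$
c_{kl}=H^\top(e_k/\sqrt{n_k}-e_l/\sqrt{n_l}).
$$

Then $\widehat Fc_{kl}=\widehat\mu_k-\widehat\mu_l$ and $\|c_{kl}\|^2=n_k^{-1}+n_l^{-1}$. The pairwise formula for a weighted variance gives

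$$
\sum_{k<l}\widehat\pi_k\widehat\pi_l\,c_{kl}c_{kl}^\top=\frac In,\qquad
\sum_{2\le k<l}\widehat\pi_k\widehat\pi_l\,c_{kl}c_{kl}^\top\preceq\frac{1-\widehat\pi_1}nI. \tag{B.5}
$$

For scalars or vectors indexed by pairs, write $\|q\|_*^2=\sum_{k<l}\widehat\pi_k\widehat\pi_l\|q_{kl}\|^2$.

Fix a pair and omit its subscripts. In the coordinates $z=\Sigma^{-1/2}\{x-(\mu_k+\mu_l)/2\}$, the Bayes score difference is

$$
D=a+\langle\theta,z\rangle,\qquad a=\log(\pi_k/\pi_l),\qquad\theta=\Theta c_{kl}.
$$

Here $\|\theta\|=\Delta_{kl}\le6C_\Delta$. Put

$$
v=P\theta,\qquad y=\|\theta-v\|,\qquad\zeta_k=\Sigma^{-1/2}(\widehat\mu_k-\mu_k),\qquad e=P\xi c_{kl}=P(\zeta_k-\zeta_l).
$$

Let $\Omega$ be the inverse of $PW_0P$ on the range of $P$. Let $\mathcal J(q)=(1-b^2/\|q\|^2)_+q$, which is a 2-Lipschitz map. Then

$$
\widehat D=\log(\widehat\pi_k/\widehat\pi_l)+\langle\widehat\theta,z-(\zeta_k+\zeta_l)/2\rangle,\qquad
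\widehat\theta=\Omega^{1/2}\mathcal J\{\Omega^{1/2}(v+e)\}.
$$

Define $\alpha=|\langle e,v/\|v\|\rangle|+\big|\|e\|-b\big|$, omitting the first term when $v=0$. If $\widehat S$ is replaced by a fixed set, then $\mathrm E\alpha^2\lesssim\|c_{kl}\|^2$. By (B.5), $\|\alpha\|_*$ then has mean $O(\sqrt{K/n})$ and is a $(2/\sqrt n)$-Lipschitz function of $\xi$. Applying (F1) over $\mathcal T$ yields

$$
\|\alpha\|_*=o_P(r). \tag{B.6}
$$

Remove from $e$ its component along $v$, and rescale the remainder to length $b$. This gives a vector $e^\circ$ orthogonal to both $v$ and $\theta$, with $\|e-e^\circ\|\le2\alpha$. If the remainder is zero, any vector of length $b$ orthogonal to both has these properties. Set

$$
\theta^\circ=\mathcal J(v+e^\circ)=\frac{\|v\|^2}{\|v\|^2+b^2}(v+e^\circ),\qquad D^\circ=a+\langle\theta^\circ,z\rangle,
$$

with $\theta^\circ=0$ if $\widehat S$ is empty. Then $\theta-\theta^\circ\perp\theta^\circ$ and $\|\theta^\circ\|=\|v\|^2/(\|v\|^2+b^2)^{1/2}$. By (2.2), $0\le\|v\|-\|\theta^\circ\|\le\sqrt g\,b$. Since $\|\theta\|^2=\|v\|^2+y^2$, the triangle inequality in $\mathbb R^2$ and Pythagoras' theorem give

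$$
\|\theta\|-\|\theta^\circ\|\le\sqrt{y^2+gb^2},\qquad\|\theta-\theta^\circ\|^2\le y^2+b^2. \tag{B.7}
$$

As $y=\|RV^{1/2}c_{kl}\|$, (B.5) also gives $\|y\|_*+\|b\|_*\lesssim r$ whp.

By Lemma A.1(i), $\sum_k\widehat\pi_k\|P\zeta_k\|^2\lesssim r^2$ whp. The classes with $\|P\zeta_k\|>r^{1/4}$ thus have total proportion $O(r^{3/2})$. Each pair contributes at most $\pi_k+\pi_l$ to (2.3), and

$$
\sqrt{\pi_k\pi_l}\le\pi_k+\pi_l\lesssim K\widehat\pi_k\widehat\pi_l. \tag{B.8}
$$

Pairs involving such a class therefore contribute $O(Kr^{3/2})=o(\rho_n)$. We omit them from all later sums.

Call a remaining pair *close* if $\|\theta\|\le\sqrt r$, and *far* otherwise. Let $\|\cdot\|_\varphi$ be the $L^2(\varphi)$ norm, and put $\beta=\|\widehat D-D^\circ\|_\varphi$. By (B.2) and the formula for $\widehat D$,

$$
\beta\lesssim\Big|\log\frac{\widehat\pi_k}{\pi_k}\Big|+\Big|\log\frac{\widehat\pi_l}{\pi_l}\Big|+\alpha+(\|\theta\|+r^{1/4})(r+\|P\zeta_k\|+\|P\zeta_l\|).
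$$

Together with (B.1), (B.6) and (B.7), this gives

$$
\|\beta\,\mathbf 1_{\rm close}\|_*=o_P(r),\qquad
\sum\widehat\pi_k\widehat\pi_l\|\widehat D-D\|_\varphi^2\lesssim r^2\quad\text{whp}. \tag{B.9}
$$

**Step 3: linearization and the far pairs.** The probability of reversing a pair is $\omega=\{1-\operatorname{sign}(D)\psi(\widehat D)\}/2$. It vanishes unless $|D|\le|\widehat D-D|+\eta$. Two uses of $1-e^{-t}\le t$ show that

$$
|\pi_kf_k-\pi_lf_l|\le\sqrt{\pi_k\pi_lf_kf_l}\,|D|+(\pi_kf_k+\pi_lf_l)D^2/2 .
$$

In the $z$ coordinates, the two classes are $N(\pm\theta/2,I)$, and $\sqrt{f_kf_l}\le\varphi$. The pair therefore contributes at most

$$
\sqrt{\pi_k\pi_l}\,\ell+O\big\{(\pi_k+\pi_l)(\|\widehat D-D\|_\varphi^2+\eta^2)\big\},\qquad\ell=\mathrm E_\varphi(|D|\omega). \tag{B.10}
$$

By (B.8) and (B.9), the remainder terms sum to $O(Kr^2)$ whp.

We next show that

$$
\ell\lesssim(\|\widehat D-D\|_\varphi^2+\eta^2)/\|\theta\|. \tag{B.11}
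$$

Write $D=a+\|\theta\|Z_1$ with $Z_1$ standard normal, and let $\sigma=\|\widehat D-D\|_\varphi$. Then $|\widehat D-D|+\eta\le\sigma|Z_1|+Z_2$, where $Z_2\ge0$ is independent of $Z_1$ and $\mathrm EZ_2^2\lesssim\sigma^2+\eta^2$. Given $Z_2$, the region $j-1\le|Z_1|<j$ contributes at most $\varphi(j-1)(j\sigma+Z_2)^2/\|\theta\|$ to $\ell$. Summing over $j\ge1$ proves (B.11).

The far pairs thus contribute $O(Kr^{3/2})=o(\rho_n)$ whp.

**Step 4: the close pairs.** Under $\varphi$, the variable $D-D^\circ$ is centred and independent of $D^\circ$. Hence

$$
\begin{aligned}
\mathrm E_\varphi D\psi(\widehat D)&=\mathrm E_\varphi D^\circ\psi(\widehat D)+\mathrm E_\varphi(D-D^\circ)\{\psi(\widehat D)-\psi(D^\circ)\}\\
&\ge\mathrm E_\varphi|D^\circ|-2\beta-\eta-\beta\|\theta-\theta^\circ\|/\eta .
\end{aligned}
$$

The derivative of $\mathrm E|a+tZ_1|$ in $t>0$ is $2\varphi(a/t)\le2\varphi_0$. With (B.7), this yields

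$$
\ell\le\varphi_0\sqrt{y^2+gb^2}+\beta+\eta+\beta\sqrt{y^2+b^2}/\eta. \tag{B.12}
$$

Multiply by $\sqrt{\pi_k\pi_l}$ and sum over close pairs. By (B.8), (B.9) and Cauchy–Schwarz, the last three terms contribute $O(\varepsilon Kr)+o_P(Kr)$.

For large $n$, no close pair involves class 1. Thus $\Gamma=\sum_{\rm close}\widehat\pi_k\widehat\pi_lc_{kl}c_{kl}^\top$ satisfies $\|\Gamma\|\le(1-\widehat\pi_1)/n$ by (B.5). Also, whp,

$$
\operatorname{tr}\{\Gamma(V-I)\}=N^{-1}\sum_{\rm close}\widehat\pi_k\widehat\pi_l\,\theta^\top W_0\theta\lesssim r/n .
$$

It follows that $\|V^{1/2}\Gamma V^{1/2}\|=\|\Gamma^{1/2}V\Gamma^{1/2}\|\le\{1-c/K+o_P(1)\}/n$. By Lemma A.2(ii),

$$
\begin{aligned}
\sum_{\rm close}\widehat\pi_k\widehat\pi_l(y^2+gb^2)&=\operatorname{tr}(RV^{1/2}\Gamma V^{1/2}R^\top)+g|\widehat S|\operatorname{tr}\Gamma\\
&\le\frac{1-c/K}n\big\{(u+\varepsilon h)(s-|\widehat S|)+gd|\widehat S|+o_P(sh)\big\}\\
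&\le\frac{(1-c/K)s}n\big[\max\{u,gd\}+\varepsilon h+o_P(h)\big].
\end{aligned}
$$

There are at most $(K-1)(K-2)/2$ close pairs. By Cauchy–Schwarz, the first term of (B.12) therefore contributes at most $\{1+O(\varepsilon)+o_P(1)\}\rho_n$. Adding all contributions proves the theorem. ∎

### C. Proof of Theorem 3.2

Fix a small $\delta>0$. Take $\Sigma=I$, $\pi_1=c/K$, and $\pi_k=\bar\pi=(1-c/K)/(K-1)$ for $k\ge2$. Let $m=\lceil(1+\delta)n\bar\pi\rceil$, and set

$$
\mu_1=2C_\Delta e_1,\qquad\mu_k=\theta_k/\sqrt m\quad(k\ge2).
$$

In this section $\Theta=[\theta_2,\dots,\theta_K]$. Its first row is zero. It has $s-1$ nonzero rows, all in the $d$-dimensional hyperplane $\mathcal H\subset\mathbb R^{K-1}$ of vectors whose coordinates sum to zero. Passing to subsequences, we may assume that one of two cases holds for all $n$.

* **Case I: $u\ge gd$.** Form $s-1$ disjoint blocks, each of $\lfloor(p-1)/(s-1)\rfloor$ rows other than the first. Independently in each block, choose one row uniformly. Draw it uniformly from the sphere in $\mathcal H$ of squared radius $d\tau^2=(1-2\delta)u$.
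* **Case II: $u<gd$.** Draw rows $2,\dots,s$ independently from $N(0,\tau^2I_{\mathcal H})$, with $\tau^2=(\sqrt5-1)/2$.

The first prior is a vector version of the spike priors used in sparse estimation (see Donoho et al., 1992).

In both cases, the even moments of linear forms in a nonzero row are at most those under $N(0,\tau^2I_{\mathcal H})$. The chi-squared Chernoff bound then gives, whp,

$$
\max_{k\ge2}\|\mu_k\|^2\lesssim\tau^2(s+\log K)/m\lesssim h(s+\log K)/n\to0 .
$$

So the model belongs to $\mathcal G_K$ whp.

Whp, every class $k\ge2$ has at most $m$ observations. We may therefore give the statistician exactly $m$ observations from each of them. A sufficient statistic is $\Theta$ plus noise with independent $N(0,I_{\mathcal H})$ rows. Let $\bar\Theta$ be the posterior mean, with columns $\bar\theta_k$. All sums over pairs below run over $2\le k<l$.

**Step 1: reduction to distances.** Given the data, let $\{1+\psi_{kl}(x)\}/2$ be the probability that the classifier ranks $k$ above $l$. Put $q_{kl}=\int x\psi_{kl}(x)\varphi(x)\,dx$, so that $\|q_{kl}\|\le2\varphi_0$. The pair contributes

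$$
\frac{\bar\pi}2\Big\{\int|f_k-f_l|-\int(f_k-f_l)\psi_{kl}\Big\}
$$

to (2.3). The first integral is $2\varphi_0\Delta_{kl}+O(\Delta_{kl}^2)$. The map $\mu\mapsto\int\psi_{kl}(x)\varphi(x-\mu)\,dx$ has gradient $q_{kl}$ at zero and Hessian of norm at most 2. Therefore

$$
\overline{\mathcal E}\ge\frac{\bar\pi}{2\sqrt m}\sum_{k<l}\big\{2\varphi_0\|\theta_k-\theta_l\|-\langle\theta_k-\theta_l,q_{kl}\rangle\big\}-O(\|\Theta\|_F^2/m).
$$

The last term is $O_P(Kr^2)=o_P(\rho_n)$.

The sum of inner products equals $\langle\Theta,U\rangle$, where $U$ depends only on the data and $\|U\|_F^2\le K^3$. The posterior covariance of $\operatorname{vec}\Theta$ has norm at most $d\tau^2$. In Case I this holds because the blocks remain independent and each has squared norm $d\tau^2$. In Case II it is immediate from the Gaussian posterior. Hence $\langle\Theta-\bar\Theta,U\rangle=O_P(\tau K^2)$. Since $\bar\pi\tau K^2/\sqrt m\lesssim\rho_n/\sqrt s$, we obtain

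$$
\overline{\mathcal E}\ge\frac{\bar\pi\varphi_0}{\sqrt m}\sum_{k<l}\big(\|\theta_k-\theta_l\|-\|\bar\theta_k-\bar\theta_l\|\big)-o_P(\rho_n). \tag{C.1}
$$

Each $\|\theta_k-\theta_l\|^2$ is a sum of $s-1$ independent terms with mean $2\tau^2$ and variance at most $8\tau^4$. Thus $\|\theta_k-\theta_l\|/(\tau\sqrt{2s})\to1$ in $L^1$, uniformly over pairs, and

$$
\sum_{k<l}\|\theta_k-\theta_l\|=\{1+o_P(1)\}\binom{K-1}2\tau\sqrt{2s}. \tag{C.2}
$$

**Step 2: Case I.** Here (2.1) and $u\ge gd$ imply $d\lesssim L$ and $u\asymp L$. In a given block, the squared norm of the observed signal row has mean $d+(1-2\delta)u$ and variance $O(L)$. Whp it is below $t_0=d+(1-\delta)u$.

By Stirling's formula, the $\chi_d^2$ density at $t$ is at least a constant times $t^{-1}(t/d)^{d/2}e^{-(t-d)/2}$. The left side of (2.1) is convex in $u$ and vanishes at zero. Integrating the density over $[t_0,t_0+1]$ therefore gives

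$$
\mathrm P(\chi_d^2>t_0)\gtrsim L^{-1}e^{-(1-\delta)L}.
$$

A block has at least $e^L-2$ rows of pure noise. So the number of them whose observed norm exceeds that of the signal row tends to infinity in probability.

The likelihood ratio of a row is increasing in its observed norm. The posterior probability $\varpi$ of the true position in the block thus tends to zero in probability. Consequently

$$
\mathrm E\|\bar\Theta\|_F^2=\mathrm E\langle\Theta,\bar\Theta\rangle\le sd\tau^2\,\mathrm E\varpi=o(sd\tau^2).
$$

It follows that $\sum_{k<l}\|\bar\theta_k-\bar\theta_l\|\le K^{3/2}\|\bar\Theta\|_F=o_P(K^2\tau\sqrt s)$. Now (C.1) and (C.2) give

$$
\overline{\mathcal E}\ge\Big\{\sqrt{\tfrac{1-2\delta}{1+\delta}}-o_P(1)\Big\}\rho_n .
$$

**Step 3: Case II.** The nonzero rows of $\bar\Theta$ are independent $N(0,\bar\tau^2I_{\mathcal H})$, where $\bar\tau=\tau^2/\sqrt{1+\tau^2}$. So (C.2) also holds for $\bar\Theta$, with $\bar\tau$ in place of $\tau$. By (2.2), $\tau-\bar\tau=\sqrt g$, and (C.1) gives

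$$
\overline{\mathcal E}\ge\{(1+\delta)^{-1/2}-o_P(1)\}\rho_n .
$$

These bounds hold under the prior for every sequence of classifiers. Taking $\delta$ small proves the theorem. ∎

### D. Proof of Theorem 3.3

For fixed $K$ we have $r^2\asymp sL/n$, so $a_n\asymp r^2/(r+\gamma)$.

**Upper bound.** Theorem 3.1 gives $\overline{\mathcal E}\lesssim r$ whp. Also $\max_k\|P\zeta_k\|\lesssim r$ whp, so no class is omitted in Step 2 of Section B. Applying (B.9)–(B.11) to every pair gives $\overline{\mathcal E}\lesssim r^2/\gamma$ whp.

**Lower bound.** Take $\Sigma=I$ and equal class probabilities. Among the coordinates beyond the first $K$, form $\lfloor s/2\rfloor$ disjoint blocks of size $\lfloor p/s\rfloor$. Let $\nu$ have one entry $\sqrt{L/n}$ in each block, at independent uniform positions, and zeros elsewhere. Put $\mu=\gamma e_2/2+\nu$ and

$$
\mu_1=2C_\Delta e_1,\qquad\mu_2=\mu,\qquad\mu_3=-\mu,\qquad\mu_k=C_\Delta e_k\quad(k\ge4).
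$$

For large $n$ these models lie in $\mathcal G_K(\gamma)$, with $\|\mu\|\le C_\Delta$ and $\|\nu\|\asymp r$.

The sample can be simulated from one observation of $N(\sqrt n\,\nu,I)$, which we give to the statistician. In a given block, the signal coordinate is below $\sqrt{3L/2}$ whp. The number of noise coordinates above this level tends to infinity in probability. As in Section C, the posterior probability of the true position tends to zero.

Let $\nu'$ be a second posterior draw, conditionally independent of $\nu$, and define $\mu'$ from it. The expected number of blocks in which the two positions agree is $o(s)$. Hence $\|\mu-\mu'\|\ge\|\nu\|$ whp.

Consider the region where $x_1\le0$ and $x_k\le0$ for $4\le k\le K$. There the Bayes class is 2 or 3, according to the sign of $\langle\mu,x\rangle$. Its density is $\varphi(x)e^{|\langle\mu,x\rangle|-\|\mu\|^2/2}$, and every other class has density at most $\varphi(x)e^{-\|\mu\|^2/2}$. Any other decision thus costs at least a constant times $|\langle\mu,x\rangle|\varphi(x)$.

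Under $\varphi$, this region has probability $2^{-(K-2)}$ and is independent of $\langle\mu,x\rangle$ and $\langle\mu',x\rangle$. So every classifier satisfies

$$
\mathcal E_\mu+\mathcal E_{\mu'}\gtrsim\int\min\{|\langle\mu,x\rangle|,|\langle\mu',x\rangle|\}\,\mathbf 1\{\langle\mu,x\rangle\langle\mu',x\rangle<0\}\,\varphi(x)\,dx .
$$

The vectors $\mu$ and $\mu'$ have equal norms. If $\vartheta$ is the angle between them, polar coordinates show that the integral is a constant multiple of $\|\mu\|\{1-\cos(\vartheta/2)\}$. Hence, whp,

$$
\mathcal E_\mu+\mathcal E_{\mu'}\gtrsim\frac{\|\mu-\mu'\|^2}{\|\mu\|}\gtrsim\frac{r^2}{r+\gamma}.
$$

For small enough $C_3$, conditional independence and Jensen's inequality now give

$$
\mathrm P(\mathcal E_\mu<C_3a_n)^2\le\mathrm P(\mathcal E_\mu<C_3a_n,\ \mathcal E_{\mu'}<C_3a_n)\to0 .\qquad∎
$$

## References

ABRAMOVICH, F., GRINSHTEIN, V. and LEVY, T. (2021). Multiclass classification by sparse multinomial logistic regression. *IEEE Transactions on Information Theory* **67** 4637–4646.

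ABRAMOVICH, F. and PENSKY, M. (2019). Classification with many classes: challenges and pluses. *Journal of Multivariate Analysis* **174** 104536.

BIRGÉ, L. and MASSART, P. (2001). Gaussian model selection. *Journal of the European Mathematical Society* **3** 203–268.

CAI, T. T. and ZHANG, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *Journal of the Royal Statistical Society, Series B* **81** 675–705.

DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366.

DONOHO, D. L., JOHNSTONE, I. M., HOCH, J. C. and STERN, A. S. (1992). Maximum entropy and the nearly black object. *Journal of the Royal Statistical Society, Series B* **54** 41–81.

JAMES, W. and STEIN, C. (1961). Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium* **1** 361–379.

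LANDAU, H. G. (1953). On dominance relations and the structure of animal societies: III. The condition for a score structure. *Bulletin of Mathematical Biophysics* **15** 143–148.

LUO, R. and QI, X. (2017). Asymptotic optimality of sparse linear discriminant analysis with arbitrary number of classes. *Scandinavian Journal of Statistics* **44** 598–616.

MAMMEN, E. and TSYBAKOV, A. B. (1999). Smooth discrimination analysis. *The Annals of Statistics* **27** 1808–1829.

MIN, K. and MAI, Q. Optimality in high-dimensional tensor discriminant analysis. Manuscript; theorem numbers refer to this version.

MORYOUSSEF, G. and KIPNIS, A. (2026). Multiclass classification with rare useful features: fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255.

PAN, Y., MAI, Q. and ZHANG, X. (2019). Covariate-adjusted tensor classification in high dimensions. *Journal of the American Statistical Association* **114** 1305–1319.

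RAO, C. R. (1948). Tests of significance in multivariate analysis. *Biometrika* **35** 58–79.
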